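# How Predictable Can a Batch Queue Be? Tight Lower Bounds for Queue-Aware Federated Learning on Markov Schedulers

Claude

*Autonomous unpublished manuscript*

## Abstract

Queue-aware federated learning (FL) deducts a forecast of the admission delay, plus a safety buffer, from each job's time budget. FedQueue shows that a buffer of order $\rho\sqrt{\log(1/p)}$ gives miss probability $p$ if forecast errors are $\rho$-sub-Gaussian. We determine how well any predictor can do when the delay is the absorption time of a Markov scheduler in equilibrium. The limits depend on the scheduler's *sector angle* $\vartheta$, which is zero for time-reversible dynamics. For $\vartheta<\pi/2$, and even for predictors that know the model and read the live state, we prove that (i) every $L^m$ norm of the error is at least a universal constant times $\cos\vartheta$ times that of the delay, and (ii) if the delay has bounded coefficient of variation, forecast plus buffer must average $\Omega\big((\log(1/p))^{1-2\vartheta/\pi}\big)$ mean delays. Both bounds are tight, up to universal constants, over schedulers of angle at most $\vartheta$. The square-root law is therefore attainable in this class exactly when $\vartheta\ge\pi/4$. For reversible schedulers we obtain the sharp leading constant. We also show that late updates can leave FedQueue with an error floor, contrary to its stated convergence rate.

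## 1. Introduction

In cross-facility FL, each local update is a batch job that must first wait in a scheduler's queue. FedQueue (Li et al., 2026) forecasts this wait and shortens the job so that it returns by a fixed cutoff. With $K$ facilities and $R$ rounds, its Lemma 5.4 bounds staleness with probability $1-\varepsilon$ once the slack is at least

$$\rho\sqrt{2\ln(KR/\varepsilon)},\tag{1}$$

where $\rho$ is the sub-Gaussian parameter of the forecast error. The authors stress that the delay itself may be heavy-tailed. They propose replacing their moving-average forecast with a learned predictor, or with one that queries the scheduler.

We ask how far such a replacement can go. A better predictor might reduce the scale $\rho$, and it might make the error's tail light enough to justify the square root. Neither question can be settled from the distribution of the delay. A wait drawn from any distribution and announced at submission is perfectly predictable. A lower bound must therefore use the scheduler's dynamics. We show that, for Markov schedulers in equilibrium, one measure of time-irreversibility controls both factors in (1), independently of the number of states and the transition rates.

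Our contributions are as follows. **(1) A lower bound on forecast error.** At sector angle $\vartheta<\pi/2$, prediction shrinks any $L^m$ norm of the delay by at most a factor $O(1/\cos\vartheta)$, so heavy-tailed delays force heavy-tailed errors. **(2) A lower bound on reserved time.** The time set aside for the queue must grow as the power $1-2\vartheta/\pi$ of the logarithm in (1). For reversible schedulers we also determine the trade-off between reserved time and expected lateness, up to a factor $e$. **(3) Matching examples.** First-come-first-served queues attain the first bound, and a scheduler that frees nodes in heavy-tailed batches attains the second.

## 2. Related Work

### 2.1 FL Under Delays

Tyurin and Richtárik (2023), Tyurin (2024), and Begunov and Tyurin (2026) prove wall-clock lower bounds for optimization with fixed, arbitrary, and random computation times. These works take the timing process as given and do not ask how well it can be forecast. Unequal effective client weights are known to shift the objective being minimized (Wang et al., 2020). Our Proposition 5 is an instance of that effect.

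### 2.2 Queue-Time Prediction

Whitt (1999) and Ibrahim and Whitt (2009) analyze state-based and history-based predictors in specific queueing models. The accuracy of the queue-length predictor in Theorem 3(a) is classical in that literature. QBETS (Nurmi et al., 2007) estimates upper confidence bounds on batch delays. Theorem 2 limits how small such bounds can be.

### 2.3 Fluctuations of Hitting Times

In a reversible chain started in equilibrium, a hitting time is a mixture of exponentials (Keilson, 1979; Aldous and Brown, 1992). This constrains constant forecasts. Aldous and Shepp (1987) bound the variance from any starting state below by the squared mean divided by the number of states. Thermodynamic uncertainty relations bound first-passage fluctuations through entropy production (Gingrich and Horowitz, 2017; Pal et al., 2021).

### 2.4 Positioning

These variance inequalities are the closest results we know. Our bounds cover all moments and small miss probabilities, allow arbitrary state-dependent forecasts, and do not weaken as the state space grows.

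Several tools are borrowed. The sector condition, and its verification through short cycles, are standard (Mathieu, 2006; Komorowski et al., 2012). Interpolating an analytic semigroup over a slit sector comes from work on backward evolution equations (Krein and Prozorovskaya, 1960). The batch process in Section 4.3 is discrete stable (Steutel and van Harn, 1979). Theorem 1(b) is a short consequence of the classical spectral representation.

## 3. Problem Formulation

### 3.1 Round Timeline and Reserves

We use the timeline of Li et al. (2026, Section 3.2). Every $T=T_{\rm sync}$ seconds, the server submits one job to each facility. A job with budget $J\le T$ waits for a time $q$ and then runs for its budget. We call $U=T-J$ its *reserve*. The job misses its cutoff if $q>U$, and its staleness is

$$\tau=\lceil (q-U)^+/T\rceil.\tag{2}$$

FedQueue takes $U=\hat q+\delta$, with a forecast $\hat q$ and a constant buffer $\delta$. We allow the whole reserve to depend on the scheduler's state. We write

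$$\bar q=\mathbb Eq,\qquad \bar q_s=\mathbb E\min(q,s),\qquad \|Y\|_m=(\mathbb E|Y|^m)^{1/m}.$$

### 3.2 Markov Schedulers

While a job waits, the scheduler moves as a continuous-time Markov chain on a nonempty countable set $\mathcal X$, with bounded jump rates. The job starts when the chain leaves $\mathcal X$, which happens almost surely. Let $-A$ be the generator restricted to $\mathcal X$.

At submission, the state $X$ equals $x\in\mathcal X$ with probability $\mu(x)>0$. With the remaining probability, $X$ lies outside $\mathcal X$ and $q=0$. Hence

$$h_t(x):=\mathbb P(q>t\mid X=x)=(P_t\mathbf 1)(x),\qquad P_t=e^{-tA}.$$

The scheduler is *in equilibrium* if $\mu A\ge0$ entrywise. This holds whenever $\mu$ is the restriction to $\mathcal X$ of a stationary law, because $(\mu A)(x)$ is then the flow into $x$ from outside $\mathcal X$.

In equilibrium, $A=\Lambda(I-\Pi)$ for a constant $\Lambda$ and a matrix $\Pi\ge0$ with $\Pi\mathbf 1\le\mathbf 1$ and $\mu\Pi\le\mu$. So $A$ is a bounded operator on the complex Hilbert space with inner product $\langle f,g\rangle=\sum_x\mu(x)f(x)\overline{g(x)}$ and norm $\|\cdot\|$. Both $P_t$ and its adjoint $P_t^*$ are substochastic.

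## 4. Irreversibility of a Scheduler

The *sector angle* is the least $\vartheta\in[0,\pi/2]$ such that

$$|\arg\langle Af,f\rangle|\le\vartheta\quad\text{whenever }\langle Af,f\rangle\ne0 .$$

Put $\kappa=1-2\vartheta/\pi$. The angle is zero exactly when $A$ is self-adjoint, that is, when detailed balance holds on $\mathcal X$. We then call the scheduler *reversible*. Three families show what the angle measures.

### 4.1 First-Fit Admission

Suppose the FL job holds no reservation and starts as soon as a stationary background load leaves enough nodes idle. If that load is reversible, as every stationary birth–death process is, then $\vartheta=0$.

For a load with multi-node jobs, let class-$i$ jobs arrive at Poisson rate $\lambda_i$ and occupy $n_i$ nodes, going elsewhere if they do not fit. Each runs through $d_i\le d$ successive exponential phases with rates $r_{ij}$. Let $x_{ij}$ count the class-$i$ jobs in phase $j$, and take

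$$\mu(x)\propto\prod_{i,j}(\lambda_i/r_{ij})^{x_{ij}}/x_{ij}!$$

on feasible states. The transitions partition into cycles

$$x\to x+\mathbf e_{i1}\to\dots\to x+\mathbf e_{id_i}\to x .$$

Every edge of such a cycle carries flow $\mu(x)\lambda_i$, so $\mu$ is stationary.

Extend $f$ by zero outside $\mathcal X$. Then $\langle Af,f\rangle$ is a nonnegative combination of cycle sums $\sum_j(f_j-f_{j+1})\bar f_j$. On a cycle of length $n$, the discrete Fourier transform writes this sum as a nonnegative combination of the numbers $1-e^{2\pi il/n}$. The nonzero ones have argument at most $\pi/2-\pi/n$ in absolute value. Therefore

$$\vartheta\le\frac\pi2-\frac\pi{d+1},\qquad \kappa\ge\frac2{d+1},$$

for every machine size, load, and mix of job widths.

### 4.2 First-Come-First-Served Admission

In a stationary M/M/$c$ queue with load $\nu<1$, a new job must wait for $j\ge1$ departures with probability $\mu(j)\propto\nu^j$. In suitable time units, $Af(j)=f(j)-f(j-1)$ with $f(0)=0$. Equilibrium holds because $\mu$ is decreasing. The operator $I-A$ is $\sqrt\nu$ times a unilateral shift, whose numerical range is the open unit disc. Hence $\sin\vartheta=\sqrt\nu$.

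### 4.3 Batched Release of Nodes

Fix $\alpha\in(0,1)$ and expand $(1-z)^\alpha=1-\sum_{i\ge1}b_iz^i$. The $b_i$ are positive and sum to one. The job needs $j$ more nodes, where $j$ is uniform on $\{1,\dots,n\}$. Batches are released at rate one, and a batch has $i$ nodes with probability $b_i$. Thus

$$Af(j)=f(j)-\sum_{i<j}b_if(j-i).$$

The column sums of $A$ are nonnegative, so equilibrium holds. Parseval's identity gives

$$\langle Af,f\rangle=\frac1{2\pi n}\int_0^{2\pi}(1-e^{i\omega})^\alpha\Big|\sum_jf(j)e^{ij\omega}\Big|^2d\omega .$$

Since $1-e^{i\omega}$ has nonnegative real part, $\vartheta\le\alpha\pi/2$.

## 5. Theoretical Analysis

The lower bounds rest on two assumptions.

**Assumption 1 (Sectorial scheduler).** The delay comes from a Markov scheduler in equilibrium with angle $\vartheta<\pi/2$.

**Assumption 2 (No anticipation).** Forecasts $\hat q$ and reserves $U\ge0$ are conditionally independent of $q$ given $X$.

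Assumption 2 permits knowledge of $A$ and $\mu$, the live state, the entire past, and private randomness. It excludes only knowledge of future transitions.

### 5.1 Main Lower Bounds

**Theorem 1 (Forecast error).** *Under Assumptions 1 and 2:*

*(a) There is a universal constant $c>0$ such that, for every real $m\ge1$,*

$$\|q-\hat q\|_m\ \ge\ c\,\cos\vartheta\,\|q\|_m .$$

*In particular, the left side is infinite if the right side is.*

*(b) If $\vartheta=0$, then $\mathbb P(|q-\hat q|>t)\ge\frac12\mathbb P(q>2t)$ for all $t\ge0$, and $\mathbb E(q-\hat q)^2\ge\frac12\mathbb Eq^2$.*

So on a reversible scheduler, the live state can at best halve the mean squared error of the forecast $\hat q=0$.

A protocol needs only one-sided protection, and it may vary its buffer with the state. The next theorem covers all such rules.

**Theorem 2 (Reserved time).** *Let Assumptions 1 and 2 hold. In (a) and (b), suppose that $\mathbb P(q>U)\le p$, and let $s>0$ satisfy $\ell:=\ln\big(\bar q_s/(ps)\big)\ge3$.*

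*(a) $\mathbb EU\ge\frac1{18}\,\ell^{\,1-2\vartheta/\pi}\,\bar q_s$.*

*(b) If $\vartheta=0$, then $\mathbb EU\ge(\ell-\ln\ell-2)\,\bar q_s$.*

*(c) If $\vartheta=0$ and $\bar q<\infty$, every reserve satisfies $\mathbb E(q-U)^+\ge\bar q\,\exp(-1-\mathbb EU/\bar q)$.*

The cap $s$ allows for the fact that a reserve may ignore very long delays of total probability below $p$.

### 5.2 Matching Examples

Let $\mathcal R(\vartheta,p)$ be the infimum of $\mathbb EU/\bar q$ over equilibrium schedulers with angle at most $\vartheta$ and $\mathbb Eq^2\le4\bar q^2<\infty$, and over non-anticipating reserves with $\mathbb P(q>U)\le p$. The scheduler may depend on $p$.

**Theorem 3 (Tightness).**

*(a) For each $\vartheta\in(0,\pi/2)$, the M/M/1 queue with load $\sin^2\vartheta$ has a forecast with $\|q-\hat q\|_m\le16\cos\vartheta\,\|q\|_m$ for all $m\ge1$.*

*(b) For $\vartheta\in[0,\pi/2)$ and $0<p\le1/100$,*

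$$\frac1{36}\Big(\ln\frac1{4p}\Big)^{1-2\vartheta/\pi}\ \le\ \mathcal R(\vartheta,p)\ \le\ 6\Big(\ln\frac1p\Big)^{1-2\vartheta/\pi}.$$

*Moreover, $\mathcal R(0,p)=\ln(1/p)-O(\ln\ln(1/p))$ as $p\to0$.*

*(c) For every finite reversible scheduler there is another with the same delay distribution on which, for each value of $\mathbb EU$, some reserve has $\mathbb E(q-U)^+=\bar q\exp(-\mathbb EU/\bar q)$.*

**Remark (The square-root law).** By (b), $\mathcal R(\vartheta,p)=O(\sqrt{\log(1/p)})$ if and only if $\vartheta\ge\pi/4$. Below this angle, no predictor achieves the growth in (1). Above it, some schedulers allow slower growth.

**Remark (Sub-Gaussian errors).** Holding times are exponential, so a chain with bounded rates never has exactly sub-Gaussian errors. That fact alone says little, since those tails may matter only far beyond the required confidence level. We therefore work at a given moment order or miss probability, with constants that do not involve the rates.

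Theorems 1–3 are proved in Appendices A–C.

## 6. Consequences for FedQueue

### 6.1 Staleness Versus Local Work

The proof of FedQueue's staleness lemma shows that each job returns within $(1+\gamma)T$, except with probability $\varepsilon/(KR)$. We bound the cost of that guarantee for every budgeting rule.

**Corollary 4.** *Suppose that in each of $R$ rounds a facility is described by the same pair $(A,\mu)$ satisfying Assumption 1. Suppose its reserves satisfy Assumption 2 and its jobs use their full budgets. Let $\bar J$ be the expected budget, averaged over rounds.*

*(a) Let $\gamma\ge0$. If the expected number of its jobs that take longer than $(1+\gamma)T$ to return is at most $\varepsilon/K$, and $\ell=\ln\big(KR\,\bar q_s/(\varepsilon s)\big)\ge3$, then*

$$(1+\gamma)T-\bar J\ \ge\ \tfrac1{18}\ell^\kappa\bar q_s .$$

*If $\vartheta=0$, the right side may be replaced by $(\ell-\ln\ell-2)\bar q_s$.*

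*(b) If $\vartheta=0$ and $\bar q<\infty$, the expected staleness, averaged over rounds, is at least*

$$\frac{\bar q}{T}\exp\Big(-1-\frac{T-\bar J}{\bar q}\Big).$$

*Proof.* Choose a round uniformly at random. Its state, budget, and delay still satisfy both assumptions. For (a), apply Theorem 2 to $U=(1+\gamma)T-J$ with $p=\varepsilon/(KR)$. For (b), combine (2) with Theorem 2(c). ∎

With FedQueue's budget rule and an unbiased forecast, the left side in (a) equals $\bar q+\delta+\gamma T$. On a reversible scheduler with finite mean delay, the slack $\delta+\gamma T$ must therefore be at least $(1-o(1))\,\bar q\ln(KR/\varepsilon)$. Compared with (1), the mean delay replaces $\rho$ and the square root disappears.

### 6.2 The Cost of Accepting Late Updates

One might instead keep a small buffer and rely on Theorem 5.5 of Li et al. (2026), which claims an $O(1/\sqrt R)$ rate under any bounded staleness. That claim fails. FedQueue weights an update by a nonincreasing function $\phi(\tau)\ge0$ with $\phi(0)=1$ and then normalizes, so a facility that is often late is underweighted.

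**Proposition 5 (Error floor).** *Take two equally weighted facilities with $F_{1,2}(w)=\frac L2w^2\pm Gw$, and start at $w^{(0)}=0$. Let each job take one exact gradient step of size $\eta>0$. Suppose facility 1 is never late, while an expected fraction at least $p$ of facility 2's first $R-1\ge1$ jobs are late. Then FedQueue's aggregation gives*

$$\frac1R\sum_{r=0}^{R-1}\mathbb E|\nabla F(w^{(r)})|^2\ \ge\ \frac{p^2(1-\phi(1))^2G^2}{64+16/(R\eta^2L^2)}.$$

For $\eta=\Theta(R^{-1/2})$ and $\phi(1)<1$, the bound does not tend to zero. Appendix D proves it and realizes its hypotheses with FedQueue's own predictor and staleness at most one. Hence the cited theorem cannot hold with constants independent of $R$.

## 7. Conclusion and Limitations

For Markov schedulers in equilibrium, the sector angle limits both the scale of forecast errors and the growth of the reserve with the confidence level. Near reversibility, a better predictor gains only a constant factor in error. Larger gains require changing the scheduler.

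The bounds say nothing at $\vartheta=\pi/2$, the limit approached by deterministic run times, and they do not cover exact advance reservations. Theorem 2(a) is weak when $\kappa$ is small, and we have not optimized the constant in Theorem 1(a). Tightness holds over a class of schedulers, and we do not know the best exponent for the particular loads of Section 4.1 when $d>1$. Corollary 4 treats the load as unaffected by the FL jobs and does not cover skipped or cancelled jobs. It constrains the expected number of misses, as a union bound does, rather than the probability of at least one. Finally, we have not measured the angle of any production system.

## Appendix A. Proof of Theorem 1

Write $\mathbb E_x$ and $\mathbb P_x$ for conditioning on $X=x$. Let $S(t)=\mathbb P(q>t)=\langle h_t,\mathbf 1\rangle$ and $h_t^*=P_t^*\mathbf 1$. Since $0\le h_t,h_t^*\le1$,

$$\|h_t\|^2\le S(t),\qquad\|h^*_t\|^2\le S(t),\qquad\langle h_t,h_u^*\rangle=S(t+u).\tag{3}$$

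We use two standard cases of the two-constants theorem (see Ransford, 1995). In each, $\Phi$ is bounded and continuous on the closed region and holomorphic inside it.

- **Half-plane** $\operatorname{Im}\zeta\ge0$. If $|\Phi|\le M_0$ on $[-y,y]$ and $|\Phi|\le M_1$ on the rest of the real axis, then $|\Phi(iy)|\le\sqrt{M_0M_1}$.
- **Strip** $0\le\operatorname{Re}w\le\pi/2$. If $|\Phi|\le M_0$ on the left edge and $|\Phi|\le M_1$ on the right edge, then $|\Phi(\pi\omega/2)|\le M_0^{1-\omega}M_1^\omega$ for $\omega\in[0,1]$.

The proof of part (a) has two ingredients. The sector condition makes the conditional law of $q$ small at high frequencies. A law concentrated near $\hat q$ cannot have that property.

### A.1 Decay at High Frequencies

For bounded $w:[0,\infty)\to\mathbb C$, let $[w]$ denote the function $x\mapsto\mathbb E_xw(q)$ on $\mathcal X$. Let $\psi_\omega(u)=e^{i\omega u}$.

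**Lemma A.1.** *For $t>0$ and an integer $n\ge1$, there is a function $\chi:[0,\infty)\to[0,1]$, equal to $0$ on $[0,t]$ and to $1$ on $[2t,\infty)$, such that for all real $\omega\neq0$,*

$$\|[\chi\psi_\omega]\|\le\Big(\frac{2n}{t|\omega|\cos\vartheta}\Big)^n\|h_t\|.$$

*Proof.* Given $X=x$, the delay has density $-\partial_uh_u(x)=Ah_u(x)$. Let $w$ be bounded and Lipschitz with $w(0)=0$. Integrating by parts on $[0,N]$ and applying $A$ gives

$$A[w\mathbf 1_{[0,N]}]=-w(N)Ah_N+[w'\mathbf 1_{[0,N]}].$$

Since $\|h_N\|\to0$, we obtain $A[w]=[w']$. Applying this to $w\psi_\omega$ yields

$$(A-i\omega)[w\psi_\omega]=[w'\psi_\omega].$$

The distance from $i\omega$ to the sector $|\arg z|\le\vartheta$ is $|\omega|\cos\vartheta$. So for every $f$,

$$\|(A-i\omega)f\|\,\|f\|\ge\big|\langle Af,f\rangle-i\omega\|f\|^2\big|\ge|\omega|\cos\vartheta\,\|f\|^2 .$$

It follows that

$$\|[w\psi_\omega]\|\le\frac{\|[w'\psi_\omega]\|}{|\omega|\cos\vartheta}.\tag{4}$$

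Let $\chi$ be the distribution function of $t+V_1+\dots+V_n$, where the $V_i$ are independent and uniform on $[0,t/n]$. The functions $\chi,\dots,\chi^{(n-1)}$ are bounded, Lipschitz, and zero on $[0,t]$. Differentiating a convolution with one uniform density gives a difference quotient with step $t/n$. Hence $|\chi^{(n)}|\le(2n/t)^n$ almost everywhere, and $|[\chi^{(n)}\psi_\omega]|\le(2n/t)^nh_t$. Now apply (4) $n$ times. ∎

### A.2 Comparing the Tails at $t$ and $2t$

Put $Z=q-\hat q$ and $b=e^{-4}/32$.

**Lemma A.2.** *For $t>0$ and every integer $n\ge1$,*

$$\|h_{2t}\|\le4^{-n}\|h_t\|+(4e^4)^n\,\mathbb P(|Z|>bt\cos\vartheta)^{1/2}.$$

*Proof.* Let $a=bt\cos\vartheta$, $y=n/a$, and $r=\mathbb P(|Z|>a)^{1/2}$. The function $x\mapsto\mathbb P_x(|Z|>a)$ has norm at most $r$. With $\chi$ from Lemma A.1, define

$$\Psi(\zeta)(x)=\mathbb E_x\big[\chi(q)\,e^{i\zeta(Z+a)}\,\mathbf 1\{|Z|\le a\}\big].$$

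For each $v$, the function $\langle\Psi(\zeta),v\rangle$ is entire. For $\operatorname{Im}\zeta\ge0$ we have $\|\Psi(\zeta)\|\le\|h_t\|$.

For real $\omega$, removing the indicator changes $\Psi(\omega)$ by at most $r$ in norm. By Assumption 2, the result equals $\mathbb E_x[e^{i\omega(a-\hat q)}]\cdot[\chi\psi_\omega](x)$. The first factor has modulus at most one, so Lemma A.1 gives

$$\|\Psi(\omega)\|\le(2b)^n\|h_t\|+r\qquad\text{for }|\omega|\ge y.$$

Apply the half-plane inequality to $\langle\Psi(\cdot),v\rangle$ and take the supremum over unit vectors $v$:

$$\|\Psi(iy)\|\le\sqrt{\|h_t\|\big((2b)^n\|h_t\|+r\big)}\le(2b)^{n/2}\|h_t\|+\tfrac12(2b)^{-n/2}r .$$

In the other direction, $e^{-y(Z+a)}\ge e^{-2n}$ when $|Z|\le a$. Hence

$$h_{2t}(x)\le e^{2n}\Psi(iy)(x)+\mathbb P_x(|Z|>a),$$

and so $\|h_{2t}\|\le e^{2n}\|\Psi(iy)\|+r$. Substituting $(2b)^{1/2}=1/(4e^2)$ finishes the proof. ∎

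### A.3 Integration

Take $n=\lceil m\rceil\le2m$. For finite $u$, define

$$N(u)^2=\int_0^umt^{m-1}\|h_t\|^2dt,\qquad M(u)=\int_0^umt^{m-1}S(t)\,dt .$$

Both are finite. Take norms of Lemma A.2 in $L^2([0,u],mt^{m-1}dt)$. The left side becomes $2^{-m/2}N(2u)\ge2^{-n}N(u)$, so

$$2^{-n}N(u)\le4^{-n}N(u)+(4e^4)^n\Big(\frac{\|Z\|_m}{b\cos\vartheta}\Big)^{m/2}.$$

Since $4^{-n}\le\frac122^{-n}$,

$$N(u)^2\le4(8e^4)^{2n}\Big(\frac{\|Z\|_m}{b\cos\vartheta}\Big)^m.$$

By (3), $S(2t)\le\|h_t\|S(t)^{1/2}$. Cauchy–Schwarz then gives

$$2^{-m}M(u)\le2^{-m}M(2u)\le N(u)M(u)^{1/2},$$

so $M(u)\le4^mN(u)^2$. As $u\to\infty$, $M(u)$ increases to $\mathbb Eq^m$. Taking $m$th roots,

$$\|q\|_m\le\frac{16(8e^4)^4}{b\cos\vartheta}\,\|Z\|_m .$$

This proves part (a).

### A.4 The Reversible Case

If $\vartheta=0$, let $\sigma$ be the spectral measure of $A$ for the vector $\mathbf 1$. Then $S(t)=\int e^{-\lambda t}d\sigma(\lambda)$. There is no atom at zero, since $q<\infty$.

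Draw $q'$ from the conditional law of $q$ given $X$, independently of $(q,\hat q)$ given $X$. Then

$$\mathbb P(q>t,\ q'>u)=\langle h_t,h_u\rangle=\int e^{-\lambda t}e^{-\lambda u}d\sigma(\lambda).$$

Apart from its atom at $(0,0)$, the pair $(q,q')$ is thus a mixture of pairs of independent exponentials with a common rate. The absolute difference of such a pair is exponential with that rate. So $|q-q'|$ has the law of $q$.

The errors $q-\hat q$ and $q'-\hat q$ have the same law, and a union bound gives the tail inequality. If $\mathbb EZ^2<\infty$, Assumption 2 gives

$$\mathbb EZ^2\ge\mathbb E\operatorname{Var}(q\mid X)=\tfrac12\mathbb E(q-q')^2=\tfrac12\mathbb Eq^2.\qquad∎$$

## Appendix B. Proof of Theorem 2

Let $g_t(x)=\mathbb P_x(U\le t)\in[0,1]$. By Assumption 2,

$$\langle\mathbf 1-g_t,\mathbf 1\rangle\le\mathbb P(U>t),\qquad\langle h_t,g_t\rangle=\mathbb P(U\le t<q).\tag{5}$$

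### B.1 General Angle

Let $D=(\ell/3)^\kappa\ge1$. Fix $a>0$, put $t=Da$, and consider the entire function

$$\Phi(z)=\langle e^{-zA}h_a,\ g_t\,h_a^*\rangle .$$

We estimate it in three places.

*In the sector $|\arg z|\le\kappa\pi/2$.* Since $\kappa\pi/2+\vartheta=\pi/2$, we have $\operatorname{Re}\langle zAf,f\rangle\ge0$ for all $f$. Thus $u\mapsto\|e^{-uzA}f\|$ is nonincreasing, and $e^{-zA}$ is a contraction. By (3), $|\Phi(z)|\le S(a)$.

*On the ray $z\ge t$.* By (5), $0\le\Phi(z)\le\langle h_t,g_t\rangle\le p$.

*At $z=a$.* By (3) and (5),

$$\Phi(a)=\langle h_{2a},h_a^*\rangle-\langle h_{2a},(\mathbf 1-g_t)h_a^*\rangle\ge S(3a)-\mathbb P(U>Da).$$

On the strip $0\le\operatorname{Re}w\le\pi/2$, $\sin w$ has nonnegative real part, and it is real and at least one on the right edge. So $w\mapsto t(\sin w)^\kappa$ sends the strip into the sector and the right edge into the ray. It sends $\arcsin(3/\ell)$ to $a$. The strip inequality gives

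$$S(3a)-\mathbb P(U>Da)\le S(a)^{1-\omega}p^\omega,\qquad\omega=\frac2\pi\arcsin\frac3\ell\ge\frac6{\pi\ell}.$$

Integrate over $a\in(0,s)$, using $\int_0^sS=\bar q_s$ and Hölder's inequality:

$$\frac{\bar q_{3s}}3-\frac{\mathbb EU}D\le\bar q_s^{\,1-\omega}(ps)^\omega=\bar q_se^{-\omega\ell}\le\frac{\bar q_s}6 .$$

The last step uses $6/\pi>\ln6$. Since $\bar q_{3s}\ge\bar q_s$, we get $\mathbb EU\ge D\bar q_s/6\ge\ell^\kappa\bar q_s/18$. This proves (a).

### B.2 The Reversible Case

**Lemma B.1.** *If $\vartheta=0$, then for all $t,\beta>0$,*

$$\mathbb P(U>t)+\beta\,\mathbb P(U\le t<q)\ \ge\ \int\frac{\beta e^{-\lambda t}}{1+\beta e^{-\lambda t}}\,d\sigma(\lambda).$$

*Proof.* We have $0\le g_t\le1$, and $P_t$ has nonnegative entries. By (5), the left side is therefore at least

$$\|\mathbf 1-g_t\|^2+\beta\langle P_tg_t,g_t\rangle .$$

The operator $P_t$ is self-adjoint and positive semidefinite. This quadratic is thus minimized, over all real functions, at $(I+\beta P_t)^{-1}\mathbf 1$. Its minimum is $\|\mathbf 1\|^2-\langle(I+\beta P_t)^{-1}\mathbf 1,\mathbf 1\rangle$, which equals the stated integral. ∎

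For (c), we may assume $\mathbb EU<\infty$. Integrating the lemma over $t>0$ gives

$$\mathbb EU+\beta\,\mathbb E(q-U)^+\ge\ln(1+\beta)\int\frac{d\sigma(\lambda)}\lambda=\bar q\ln(1+\beta).$$

Choose $1+\beta=\exp(1+\mathbb EU/\bar q)$. Then $\mathbb E(q-U)^+\ge\bar q/\beta\ge\bar q/(1+\beta)$.

For (b), set $v=\ell-\ln\ell>1$ and $\beta=e^v$. Integrating only over $t\in(0,vs)$ gives

$$\mathbb EU+\beta pvs\ge\int\frac{H(\lambda s)}\lambda\,d\sigma(\lambda),\qquad H(y)=\ln\frac{1+\beta}{1+\beta e^{-vy}}.$$

The function $H$ is increasing and concave, with $H(0)=0$ and $H(1)\ge v-\ln2$. Hence

$$H(y)\ge(v-\ln 2)\min(y,1)\ge(v-\ln2)(1-e^{-y}).$$

Since $\bar q_s=\int\lambda^{-1}(1-e^{-\lambda s})d\sigma$, the integral is at least $(v-\ln2)\bar q_s$. Finally, $\beta pvs=(v/\ell)\bar q_s\le\bar q_s$, and (b) follows. ∎

## Appendix C. Proof of Theorem 3

### C.1 Forecast Error

Let $\nu=\sin^2\vartheta$. If $\nu<1/2$, the forecast $\hat q=0$ suffices, so assume $\nu\ge1/2$. The delay is a sum of $X$ unit exponentials, where $\mathbb P(X=j)=(1-\nu)\nu^j$ for $j\ge0$. Thus $S(t)=\nu e^{-(1-\nu)t}$.

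Take $\hat q=X$ and $u=\pm\frac12\sqrt{1-\nu}$. A centered unit exponential has moment generating function

$$B=\frac{e^{-u}}{1-u}\le e^{u^2}\le1+\frac{1-\nu}2 .$$

So $\mathbb Ee^{uZ}=(1-\nu)/(1-\nu B)\le2$, and $\mathbb P(|Z|>t)\le4e^{-|u|t}$. Integrating both tails against $mt^{m-1}$ gives

$$\frac{\|Z\|_m}{\|q\|_m}\le\Big(\frac4\nu\Big)^{1/m}\frac{1-\nu}{|u|}\le16\cos\vartheta .$$

### C.2 Reserved Time

Put $\ell_0=\ln(1/p)$.

*Lower bounds.* Since $(q-s)^+\le q^2/(4s)$, every scheduler in the class has $\bar q_s\ge\bar q-\bar q^2/s$. With $s=2\bar q$ we get $\bar q_s\ge\bar q/2$ and $\ell\ge\ln(1/(4p))\ge3$. Theorem 2(a) then gives the stated bound, because a smaller angle only increases the exponent.

For $\vartheta=0$, take $s=\ell_0\bar q$. Then $\bar q_s\ge(1-1/\ell_0)\bar q$ and $\ell=\ell_0-\ln\ell_0-o(1)$. Theorem 2(b) gives $\mathcal R(0,p)\ge\ell_0-O(\ln\ell_0)$.

*Upper bounds.* For $\vartheta=0$, take one waiting state with a unit exponential delay and $U=\ell_0$. This gives $\mathcal R(0,p)\le\ell_0$.

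For $\vartheta>0$, use Section 4.3 with $\alpha=2\vartheta/\pi$ and $n\ge2\ell_0$. On generating functions, $A$ acts as multiplication by $(1-z)^\alpha$ modulo $z^{n+1}$. So $\mathbb E_jq=(A^{-1}\mathbf 1)(j)$ is the coefficient of $z^{j-1}$ in $(1-z)^{-1-\alpha}$, and $n\bar q$ is the coefficient of $z^{n-1}$ in $(1-z)^{-2-\alpha}$. Explicitly,

$$\mathbb E_jq=\prod_{i=1}^{j-1}\Big(1+\frac\alpha i\Big),\qquad\bar q=\prod_{i=2}^n\Big(1+\frac\alpha i\Big)\ge\prod_{i=2}^n\Big(1+\frac1i\Big)^\alpha\ge\frac{n^\alpha}2 .$$

In particular, $\max_j\mathbb E_jq\le2\bar q$. By the Markov property,

$$\mathbb Eq^2=2\int_0^\infty\mathbb E(q-t)^+dt\le2\bar q\max_j\mathbb E_jq\le4\bar q^2,$$

so this scheduler belongs to the class.

The number $Y_t$ of nodes released by time $t$ satisfies $\mathbb Ez^{Y_t}=\exp(-t(1-z)^\alpha)$. Taking $z=1-\ell_0/n\ge1/2$,

$$\mathbb P(q>t)\le\mathbb P(Y_t<n)\le z^{-n}\,\mathbb Ez^{Y_t}\le\exp\big(2\ell_0-t(\ell_0/n)^\alpha\big).$$

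The constant reserve $U=3\ell_0^{1-\alpha}n^\alpha\le6\ell_0^{1-\alpha}\bar q$ therefore misses with probability at most $p$.

### C.3 Expected Lateness

For a finite reversible scheduler, $\sigma$ has finite support. Take that support as the state space, with $\mu=\sigma$. In state $\lambda$, the job starts at rate $\lambda$ and no other transition occurs. This scheduler is reversible, is in equilibrium, and has the same delay distribution. For $v\ge0$, the reserve $U=v/\lambda$, set to zero on immediate starts, has $\mathbb EU=v\bar q$ and $\mathbb E(q-U)^+=e^{-v}\bar q$. ∎

## Appendix D. Proof of Proposition 5

Let $n=R-1$ and $y_r=Lw^{(r)}=\nabla F(w^{(r)})$. Let $W_r$ be the sum of $\phi(\tau)$ over facility 2's updates aggregated in round $r$. Let $a_{rj}\ge0$ be the normalized weight in round $r$ of updates computed at $w^{(j)}$. Only two updates are computed at $w^{(j)}$, so $\sum_ra_{rj}\le2$. The aggregation rule reads

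$$y_{r+1}=y_r-\eta L\Big(\sum_{j\le r}a_{rj}y_j+G\,\frac{1-W_r}{1+W_r}\Big).$$

For all $W\ge0$, we have $(1-W)/(1+W)\ge(1-W)/2$. Each job is aggregated at most once, so

$$\mathbb E\sum_{r<n}W_r\le n(1-v),\qquad v=p(1-\phi(1)).$$

Sum the recursion over $r<n$, take expectations, and apply Cauchy–Schwarz:

$$\frac{Gnv}2\le2\sum_{j<n}\mathbb E|y_j|+\frac{\mathbb E|y_n|}{\eta L}\le\Big(4n+\frac1{\eta^2L^2}\Big)^{1/2}\Big(\sum_{j\le n}\mathbb Ey_j^2\Big)^{1/2}.$$

Squaring and using $R/2\le n\le R$ proves the bound. ∎

To realize the hypotheses within FedQueue, take $T=10$, $\delta=1/2$, and a throughput of one step per 5 time units. Start the moving average at zero, with rate $1/2$. Give facility 1 zero delays and facility 2 the delays $6,0,6,0,\dots$

All forecasts stay in $[0,4]$, so all budgets lie in $[5.5,9.5]$ and every job takes one step. A job with delay 6 returns after 11 time units, with staleness one, and all other jobs are on time. Thus $p=1/2$. For $\eta\le1/(8L)$ and the default harmonic decay, every hypothesis of Theorem 5.5 of Li et al. (2026) holds.
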